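# Socially Fair Matching: Tight Oracle Bounds and Hardness for Small Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Socially Fair Matching, one chooses a perfect matching and divides its edges between two parties so that the larger share is as light as possible. Bandyapadhyay et al. [WADS 2023] gave a deterministic PTAS that makes $n^{O(1/\epsilon)}$ calls to Minimum Weight Perfect Matching. Their PTAS is an *oracle algorithm*: it works over any family of admissible matchings for which a cheapest member can be found. We determine how far such algorithms can be improved.

First, the optimal number of calls for a $(1+\epsilon)$-approximation is $n^{(1-o(1))/\epsilon}$ as $\epsilon\to0$, even with randomization. Second, the best ratio that can be approached with $o(n)$ calls is exactly
$$\rho_2=\left(\tfrac12+\tfrac14+\tfrac1{22}+\tfrac1{904}+\cdots\right)^{-1}=1.25539\ldots,$$
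where the denominators come from Sylvester's sequence. This constant is also the exact integrality gap of the configuration LP on ordinary complete bipartite graphs. We obtain the corresponding exponent and constant for every fixed number of parties, provided that any party may pay for any edge.

Finally, suppose that the vertices form many groups of size at most $s$, and that an edge must be paid by the group of one of its endpoints. For every fixed $s$, the best ratio of any polynomial-time algorithm is then $\lceil s/2\rceil$ unless P = NP, even for points in the Euclidean plane.

**Keywords:** Fairness · Matching · Oracle Complexity · Hardness of Approximation.

## 1 Introduction

A convenient way to solve the fair version of an optimization problem is to reuse a solver for the classical version. One changes the weights, fixes a few decisions, calls the solver, and processes its answer. Such a reduction needs no knowledge of how the solver works, so it remains valid under any side constraints that the solver can handle. In this paper we ask how much can be achieved in this way for matchings.

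Bandyapadhyay, Fomin, Inamdar, Panolan and Simonov [1] introduced Socially Fair Matching. Its input is an edge-weighted complete bipartite graph with $n$ vertices on each side. A solution is a perfect matching in which every edge is charged to one of the two sides, and its cost is the larger of the two total charges. They proved weak NP-hardness and gave an algebraic randomized FPTAS. They also gave a deterministic $n^{O(1/\epsilon)}$-time PTAS, which enumerates heavy edges and completes each choice by a minimum weight perfect matching. They asked for a deterministic FPTAS and for an extension to several groups.

In their motivating example, the cities of two countries are to be twinned. Suppose that only some twinnings are admissible, say the stable ones. The PTAS still applies, because it only needs an oracle that returns a cheapest admissible matching for given edge prices. We call an algorithm with this property an *oracle algorithm*.

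**Our results and contributions.** We first allow a fixed number $m\ge2$ of parties, any of which may pay for any edge. The problem of [1] is the case $m=2$.

Our first result is that the exponent of the PTAS must be linear in $1/\epsilon$, and we find the leading constant. Put $L=(m-1)/\epsilon$, where $\epsilon\le1/(8m)$. Every oracle algorithm with ratio $1+\epsilon$, even a randomized one, needs $\Omega(n^{L-2\sqrt L-m-1})$ calls, while $O(n^{L})$ calls suffice (Theorem 1). Under the Strong Exponential Time Hypothesis (SETH), the same exponent bounds the deterministic running time for certain explicitly described families of matchings.

Next, we determine exactly what can be done with few calls. Let
$$\sigma_1=m+1,\qquad \sigma_{i+1}=\sigma_i^2-\sigma_i+1,\qquad \rho_m=\Big(\sum_{i\ge1}\frac1{\lceil \sigma_i/m\rceil}\Big)^{-1}.$$
Thus $\rho_2=1.25539\ldots$, $\rho_3=1.3908\ldots$, and $\rho_m\to2$. Every ratio below $\rho_m$ requires $\Omega(n)$ calls, while ratio $(1+\epsilon)\rho_m$ requires only $O(\log(1/\epsilon))$ calls (Theorem 2). The algorithm adds a piecewise linear surcharge to the weights. By comparison, discarding heavy edges and minimizing the original weight cannot guarantee better than $2m/(m+1)$, since the answer may consist of $m+1$ equal edges. We also show that $\rho_m$ is the integrality gap of the configuration LP when all perfect matchings are admissible (Theorem 3).

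The oracle bounds do not apply to algorithms that exploit the structure of the family of all perfect matchings, such as the randomized FPTAS of [1]. They show that an FPTAS, or even an $f(\epsilon)n^{O(1)}$-time scheme, has to exploit this structure.

Our last result holds for all polynomial-time algorithms. Here the vertices are partitioned into groups of size at most $s$, and each edge is paid by the group of one of its endpoints. A bottleneck matching gives ratio $\lceil s/2\rceil$. For every fixed $s\ge3$, any smaller ratio is NP-hard to achieve, even in the Euclidean plane (Theorem 4).

**Related work.** The problem with $m$ parties is Partitioned Min-Max Weighted Matching [11] without bounds on the sizes of the parts. Selecting a feasible set and scheduling it on parallel machines has also been studied for vertex covers [5, 13] and paths [8]. Enumerating the largest jobs and placing the rest greedily is due to Graham [7], and the upper bound in Theorem 1 is a small refinement of this idea and of [1]. Weight functions and Sylvester-type sequences are classical tools in bin packing; see Lee and Lee [12]. Hiding a special solution from a linear optimization oracle is also a known technique, used for example by Bruggmann and Zenklusen [3]. The configuration LP follows Bansal and Sviridenko [2]. To our knowledge, neither the constants $\rho_m$ nor the optimal exponent were known.

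**Further related work on matching.** Kasperski and Zieliński [10] proved superconstant hardness of approximation for min-max path and assignment problems with many scenarios. Our last reduction likewise encodes choices by parallel paths. It starts from Feige's proof system [6], and it gives the exact threshold for each group size in a geometric setting. Du [4] has announced a deterministic algorithm for bipartite Exact Matching. That algorithm is algebraic and lies outside the oracle model. For optimization over stable matchings, see [9].

**Organization.** Section 2 defines the model. Section 3 treats the exponent of approximation schemes. Section 4 treats the constant $\rho_m$, and Section 5 treats small groups. Section 6 lists open questions.

## 2 Preliminaries

**The problem.** Fix $m\ge2$. An instance consists of a complete bipartite graph on $R\uplus B$ with $|R|=|B|=n$, non-negative rational edge weights $w$, and a nonempty family $\mathcal F$ of *admissible* perfect matchings. A solution is a matching in $\mathcal F$ together with a partition of it into $m$ parts. The *load* of a part is its total weight, and the cost of the solution is the largest load. Let $OPT$ be the minimum cost.

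**Oracle algorithms.** An oracle algorithm knows $w$ but accesses $\mathcal F$ only through calls. In a call, it assigns arbitrary prices to the edges and receives some member of $\mathcal F$ of minimum total price. It must work however the oracle breaks ties. Edges can be forbidden or forced by using large prices. A randomized algorithm must achieve its ratio with probability at least $2/3$.

One call gives the minimum weight $W$ of an admissible matching, and $W/m\le OPT\le W$. We assume $W>0$. In bounds stated in terms of $n$, hidden constants may depend on $m$ and on the approximation ratio.

**Profiles.** Given weights $w_1,\dots,w_K$, a *profile* $x\in\mathbb Z_{\ge0}^K$ denotes the multiset with $x_i$ copies of $w_i$. We write $\operatorname{cost}(x)$ for the minimum cost of a partition of this multiset into $m$ parts.

## 3 The Optimal Exponent of an Approximation Scheme

Both oracle lower bounds use a good profile that is an average of bad ones.

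**Lemma 1.** *Fix weights $w_1,\dots,w_K$, an integer $t\ge0$ and a ratio $\alpha\ge1$. Suppose that a profile $y$ is a convex combination of profiles $x^1,\dots,x^J$ whose entries are all at least $t$, and that $\operatorname{cost}(x^j)>\alpha\operatorname{cost}(y)$ for every $j$. Then every randomized oracle algorithm with ratio $\alpha$ needs $\Omega(n^{t+1})$ calls.*

*Proof.* A *switch* consists of vertices $r,r'\in R$ and $b,b'\in B$. It is *off* if it is matched by $rb,r'b'$, and *on* if it is matched by $rb',r'b$. Take $K$ classes of $N=\lfloor n/(2K)\rfloor$ disjoint switches each, and match the leftover vertices in a fixed way. In each switch of class $i$, give $rb'$ weight $w_i$. All other edges have weight zero.

We identify a set of switches with the matching in which exactly these switches are on. Let $\mathcal F_0$ consist of all sets whose profile is one of the $x^j$. Let $Y$ be a uniformly random set with profile $y$, and put $\mathcal F=\mathcal F_0\cup\{Y\}$. An $\alpha$-approximate solution must use $Y$.

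Consider a call. Up to an additive constant, the price of a set $Z$ of switches is $\gamma(Z)=\sum_{z\in Z}\gamma(z)$ for some real numbers $\gamma(z)$. Let $\lambda$ be the largest entry of the $x^j$. Call the $\lambda$ switches of lowest price in each class *cheap*, breaking ties in a fixed way. The call *exposes* $Y$ if $Y$ contains more than $t$ cheap switches of some class.

Suppose that $Y$ is not exposed. Let $S$ be its set of cheap switches, of which $t_i\le t$ lie in class $i$. Let $\tau_i$ be the highest price of a cheap switch of class $i$. For each $j$, extend $S$ by cheap switches to a set $X^j$ with profile $x^j$. Then
$$\gamma(X^j)\le\gamma(S)+\sum_i(x^j_i-t_i)\tau_i,\qquad \gamma(Y)\ge\gamma(S)+\sum_i(y_i-t_i)\tau_i.$$
Taking the convex combination shows that $\gamma(X^j)\le\gamma(Y)$ for some $j$. So we may let the oracle answer every call that does not expose $Y$ exactly as a fixed oracle for $\mathcal F_0$ does.

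Fix the random bits of an algorithm that makes at most $Q$ calls, and run it with the oracle for $\mathcal F_0$. Its calls and its output are independent of $Y$. Each call exposes $Y$ with probability at most $K\binom{\lambda}{t+1}(\lambda/N)^{t+1}$. Some entry of $y$ exceeds $t$, since otherwise every $x^j$ would equal $y$. Hence the output equals $Y$ with probability $O(N^{-t-1})$. If none of these events occurs, the algorithm behaves identically on $\mathcal F$ and fails. Its success probability is therefore $O((Q+1)N^{-t-1})$. ∎

Now fix $0<\epsilon\le1/(8m)$ and put $L=(m-1)/\epsilon$. Note that $\sqrt L\ge2m$.

**The lower bound.** Let $g=\lceil\sqrt L\rceil+1$. Let $p$ be the largest integer below $L-\sqrt L$ with $p\equiv1\pmod m$, and put $t=p-g$. Then
$$t+1>L-2\sqrt L-m-1\ge2.\tag{1}$$
We use the two weights $H$ and $1$, where $H$ is a large multiple of $g$. Put $z=(g+m-1)H/g$ and
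$$x^1=(p,\ t),\qquad x^2=(t,\ t+gz),\qquad y=(p-1,\ t+z)=\big(1-\tfrac1g\big)x^1+\tfrac1g\,x^2.$$
Both $x^1$ and $x^2$ have cost at least $(p+m-1)H/m$. For $x^1$ this follows from the pigeonhole principle, and for $x^2$ from the total weight. In $y$, the heavy items can be divided evenly, so
$$\operatorname{cost}(y)\le\frac{(p-1)H+t+z}{m}+1.$$
As $H\to\infty$, the ratio of these two bounds tends to
$$\frac{p+m-1}{p+(m-1)/g}=1+\frac{m-1}{p+(p+m-1)/(g-1)}.$$
This exceeds $1+\epsilon$, because $p<L-\sqrt L$, $p+m-1<L$ and $g-1\ge\sqrt L$. Thus Lemma 1 applies with $\alpha=1+\epsilon$ once $H$ is a large enough constant.

**The upper bound.** Put $t'=\lfloor L\rfloor$. Choose a rational constant $\eta>0$ with $t'\eta\le\epsilon$ and $(m-1)/(t'+1)+\eta\le\epsilon$. Put $\delta=\eta W/m$, so that $\delta\le\eta\,OPT$.

Let $M^*$ be the matching of an optimal solution. We guess the following data:

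- the set $S\subseteq R$ of endpoints of the $\min\{t',n\}$ heaviest edges of $M^*$;
- for each vertex of $S$, the part containing its edge, and the weight of that edge rounded up to a multiple of $\delta$;
- the largest remaining weight in $M^*$, rounded in the same way.

There are $O(n^{t'})$ guesses. For each one, forbid every edge that exceeds the guessed bound for its endpoint in $R$, and ask for a matching $M$ of minimum weight. Assign the edges at $S$ as guessed. Add the other edges one at a time to a part of least load.

For the correct guess, $w(M)\le w(M^*)\le m\,OPT$. The edges at $S$ create loads of at most $OPT+t'\delta\le(1+\epsilon)OPT$. Any other edge $e$ has weight at most $m\,OPT/(t'+1)+\delta$. The part that receives it then has load at most
$$\frac{w(M)-w(e)}m+w(e)\le OPT+\frac{m-1}{t'+1}\,OPT+\delta\le(1+\epsilon)OPT.$$
We have proved the following theorem.

**Theorem 1.** *Fix $m\ge2$ and $0<\epsilon\le1/(8m)$, and let $L=(m-1)/\epsilon$. Every randomized oracle algorithm with ratio $1+\epsilon$ needs $\Omega(n^{L-2\sqrt L-m-1})$ calls. A deterministic oracle algorithm achieves this ratio with $O(n^{\lfloor L\rfloor})$ calls.*

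Under SETH, it does not help to see the description of the family.

**Corollary 1.** *Assume SETH, and fix $m$ and $\epsilon$ as above. There is a class of explicitly described families for which a call can be answered with $O(n^2)$ operations, but which has no deterministic $(1+\epsilon)$-approximation in time $O(n^{L-2\sqrt L-m-1})$.*

*Proof.* Use the profiles and the number $t$ from the lower bound. Given a bounded-width CNF formula with $v$ variables, where $v$ is large, put $N=2^{\lceil v/(t+1)\rceil}$. Let class $i$ consist of $y_i$ blocks of $N$ switches, so that $n=\Theta(N)$. Index the switches of each block by $\mathbb F_N$, and label the blocks by distinct elements of $\mathbb F_N$.

A polynomial $f$ of degree at most $t$ defines the set $Y_f$ that contains switch $f(\beta)$ of each block $\beta$. The coefficients of $f$ also encode a truth assignment. Let $\mathcal F$ consist of $\mathcal F_0$ and all $Y_f$ for which this assignment satisfies the formula.

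A cheapest member of $\mathcal F_0$ is found by sorting. As in Lemma 1, a set $Y_f$ can be cheaper only if it contains $t+1$ cheap switches, and these determine $f$. So only constantly many polynomials need to be tested in a call.

A $(1+\epsilon)$-approximation decides satisfiability. Since $n^{t+1}=O(2^v)$, inequality (1) turns the stated running time into $O(2^{(1-\delta')v})$, with $\delta'>0$ independent of the clause width. This contradicts SETH. ∎

## 4 The Exact Ratio for Few Calls

Put $\nu=1-1/m$ and $k_i=\lceil\sigma_i/m\rceil$. Since $\sigma_i\equiv1\pmod m$, we have
$$\sigma_i=m(k_i-\nu),\qquad k_1=2,\qquad k_2=m+2,\qquad k_{i+1}-1=\sigma_i(k_i-1).$$
Let $h(y)=\nu y^2/(1-\nu y)$. This function is convex on $[0,1]$, and
$$(k-\nu)\,h(1/k)=\nu/k\quad\text{for all }k\ge1.\tag{2}$$
Define
$$a_i=\frac1{k_i},\qquad u_i=\frac1{k_i-1},\qquad d_i=h(a_i),\qquad A_i=\sum_{j\ge i}a_j,\qquad D_i=\sum_{j\ge i}d_j.$$
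Then $a_i+d_i=m/\sigma_i=u_i-u_{i+1}$, so $A_i+D_i=u_i$. In particular, $A_1+D_1=1$ and $\rho_m=1/A_1$.

### 4.1 The Lower Bound

Fix $K\ge2$. For $i<K$, put $w_i=a_i$ and $n_i=\sigma_i$. Put $w_K=u_K$ and $n_K=\sigma_K-1$. Then $\sum_i m/n_i=u_1=1$.

Let $x^i$ consist of $n_i$ copies of $w_i$ and nothing else. Each $x^i$ has cost at least $1$. Indeed, for $i<K$ some part receives $k_i$ items, and for $i=K$ the total weight is $m$. On the other hand,
$$y=\sum_i\frac m{n_i}\,x^i=(m,\dots,m)$$
has cost at most $\sum_iw_i$, which tends to $A_1$ as $K\to\infty$. By Lemma 1 with $t=0$, every ratio below $\rho_m$ requires $\Omega(n)$ calls.

### 4.2 The Surcharge

To match this bound, we construct a price function with two properties. Every multiset of total weight at most $A_1$ has price at most $1$. Every multiset of weights in $[0,1]$ with price at most $m$ can be partitioned with cost at most $1$.

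Put $q_i=u_i-d_i=a_i+u_{i+1}$. Then $u_{i+1}<a_i<A_i<q_i<u_i$. Define a continuous nondecreasing function $\pi$ as follows:

- $\pi(0)=0$, and $\pi(y)=d_1$ for $y\ge1/2$;
- $\pi(y)=d_i$ on $[a_i,q_i]$;
- $\pi$ is linear on $[q_{i+1},a_i]$, with slope denoted by $\kappa_i$.

There is one *exceptional interval*. For $m=2$ and $i=1$, the interval is $[25/84,1/2]$, and we insert the two breakpoints $\pi(1/3)=1/15$ and $\pi(4/9)=1/9$. The three slopes are then $13/15$, $2/5$ and $1$, and we set $\kappa_1=1$.

**Lemma 2.** *For every $i\ge1$, with $k=k_i$, the following hold.*

(a) *$\frac{\nu}{k-\nu}\le\kappa_i\le\frac{\nu}{k-1-\nu}$, and $\pi$ is $\kappa_i$-Lipschitz on $[0,q_i]$.*

(b) *$\pi(y)\le\frac{\nu y}{k-\nu}$ on $[0,q_i]$, and $\pi(y)\ge\frac{\nu y}{k+1-\nu}$ on $[a_i,1/2]$.*

(c) *Suppose $i\ge2$ and $(m,i)\ne(2,2)$. The line $\ell$ through $(q_i,d_i)$ and $(u_i,h(u_i))$ has positive slope and satisfies $\ell\le\pi$ on $[0,1/2]$.*

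(d) *If $(m,i)\ne(2,1)$, then $\pi\ge h$ on $[u_{i+1},a_i]$.*

*Proof.* Since $m(k-1)\ge k$, we have
$$q_{i+1}<u_{i+1}=\frac1{m(k-1)(k-\nu)}\le\frac1{k(k-\nu)}.\tag{3}$$

(a) In the exceptional case, the two bounds read $1/3\le1\le1$. Otherwise, $d_{i+1}/q_{i+1}\le d_i/a_i=\nu/(k-\nu)$ gives the lower bound. By (3), $a_i-q_{i+1}\ge\frac{k-1-\nu}{k(k-\nu)}$, which gives the upper bound. The two bounds imply $\kappa_{i+1}\le\kappa_i$, and the Lipschitz property follows.

(b) It suffices to check the breakpoints. We have $\pi(a_j)/a_j=\nu/(k_j-\nu)$. By (3), $q_j\le\frac{k_j+1-\nu}{k_j(k_j-\nu)}$, so
$$\frac{\nu}{k_j+1-\nu}\le\frac{\pi(q_j)}{q_j}\le\frac{\nu}{k_j-\nu}.$$
The exceptional breakpoints matter only for the lower bound with $i\ge2$. Their ratios are $1/5$ and $1/4$, whereas the required ratio is at most $1/9$.

(c) Since $u_i-q_i=d_i$, the slope of $\ell$ is
$$\theta=\frac{h(u_i)}{d_i}-1=\frac{2k-1-\nu}{(k-1)(k-1-\nu)}=\frac1{k-1}\Big(2+\frac{1+\nu}{k-1-\nu}\Big).$$
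By (a), $\theta\ge\kappa_i$, and so $\ell\le\pi$ on $[0,q_i]$. In particular, $\ell(0)\le0$.

Suppose that $i=2$, so $m\ge3$ and $k\ge5$. Then $\theta\le2/3$. On the other hand, $q_2\ge1/(m+2)$ gives
$$1+\kappa_1=\frac{(a_1+d_1)-u_2}{a_1-q_2}\ge\frac{(m-1)/(m+1)}{1/2-1/(m+2)}=2-\frac4{m(m+1)}\ge\frac53.$$
Thus $\theta\le\kappa_1$, and $\ell\le\pi$ on $[q_2,1/2]$.

Suppose that $i\ge3$, and put $k'=k_{i-1}\ge4$. Then $k-1\ge7(k'-1)\ge21$, so
$$\theta\le\frac{2.1}{7(k'-1)}\le\frac1{2k'+1}\le\frac{\nu}{k'+1-\nu}\le\kappa_{i-1}.$$
This gives $\ell\le\pi$ on $[q_i,a_{i-1}]$. On $[a_{i-1},1/2]$, it gives $\ell(y)\le\theta y\le\pi(y)$ by (b).

(d) On this interval, $\pi$ is linear and $h$ is convex. They agree at $a_i$, and $\pi(u_{i+1})\ge h(u_{i+1})$ by (c) applied to $i+1$. ∎

The next lemma says that a light part pays little surcharge.

**Lemma 3.** *If a finite multiset $X$ of non-negative numbers has sum at most $A_i$, then $\sum_{y\in X}\pi(y)\le D_i$.*

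*Proof.* We use induction on $|X|$, for all $i$ simultaneously. The empty multiset is trivial. Let $z$ be the largest element. Call $z$ *large* if $z\ge q_{i+1}$, except that for $(m,i)=(2,1)$ we require $z\ge4/9$.

Suppose that $z$ is large, and put $\delta=\max\{a_i-z,0\}$. Then $\pi(z)=d_i-\kappa_i\delta$, and the other elements sum to at most $A_{i+1}+\delta$. Decrease them by at most $\delta$ in total so that their sum is at most $A_{i+1}$. By induction and Lemma 2(a), their original surcharge is at most $D_{i+1}+\kappa_i\delta$. The total is at most $d_i+D_{i+1}=D_i$.

Suppose that $z$ is not large. If $(m,i)\ne(2,1)$, then Lemma 2(b) applied to $i+1$ bounds the total surcharge by
$$\nu u_{i+1}A_i\le\nu u_{i+1}u_i=\frac{\nu}{m(k_i-1)^2(k_i-\nu)}\le d_i.$$
If $(m,i)=(2,1)$, then $\pi(y)\le y/4$ on $[0,4/9]$, as one checks at the breakpoints. Since $A_1\le\frac12+\frac14+\frac1{21}<\frac45$, the total is at most $A_1/4<1-A_1=D_1$. ∎

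In contrast, a full part pays a large surcharge.

**Lemma 4.** *Let $C$ be a multiset of $p\ge2$ positive numbers with sum $1$ and smallest element $x$. Then*
$$\Pi:=\sum_{y\in C}\pi(y)-\nu\,\pi(x)\ \ge\ \nu x.$$

*Proof.* Every element of $C$ has a positive coefficient in $\Pi$, so we may substitute lower bounds for $\pi$.

**Case 1: for some $i$, we have $p\ge k_i$ and $\max C\ge a_i$.** Then $x\le a_i$. Monotonicity, Lemma 2(a) and (2) give
$$\Pi\ge d_i+(k_i-1-\nu)\big(d_i-\kappa_i(a_i-x)\big)\ge\nu a_i-\nu(a_i-x)=\nu x.$$
This case covers $\max C\ge1/2$, and it covers $p=k_i$ for every $i$. From now on, all elements are below $1/2$, and hence $p\ge3$.

**Case 2: $m=2$ and $p=3$.** Write the elements in increasing order as $\frac13-\alpha$, $\frac13-\beta$ and $\frac13+\alpha+\beta$, so that $\alpha\ge\max\{\beta,0\}$. The slopes of $\pi$ are at most $13/15$ on $[0,1/3]$ and at least $2/5$ on $[1/3,1/2]$. Also, $\frac52\pi(\frac13)=\frac16$. If $\beta\ge0$, then
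$$\Pi-\frac x2\ge-\frac{13}{30}\alpha-\frac{13}{15}\beta+\frac25(\alpha+\beta)+\frac\alpha2=\frac7{15}(\alpha-\beta)\ge0.$$
If $\beta<0$, the same slope bounds give $\Pi-x/2\ge7\alpha/15\ge0$.

In the remaining cases, choose $i$ with $u_{i+1}<x\le u_i$, and put $k=k_i$.

**Case 3: $x\le1/(k+1)$.** Here $(m,i)\ne(2,1)$, because $u_2=1/3$ when $m=2$. Every $y\in C$ satisfies
$$\frac{\pi(y)}{y}\ge\frac{\nu x}{1-\nu x}.$$
For $y\le a_i$ this follows from Lemma 2(d), and for $y\ge a_i$ from Lemma 2(b). Hence $\Pi\ge\frac{\nu x}{1-\nu x}(1-\nu x)=\nu x$.

**Case 4: $x>1/(k+1)$.** Then $p\le k$, and by Case 1 we may assume $3\le p\le k-1$. Thus $i\ge2$, and by Case 2 we may assume $(m,i)\ne(2,2)$. Let $\ell$ be the line from Lemma 2(c), with slope $\theta$. Since $\ell(0)\le0$ and $x\le u_i$,
$$\Pi\ge\theta+p\,\ell(0)-\nu\ell(x)\ge\theta+(k-1)\ell(0)-\nu\ell(u_i)=(k-1-\nu)\,h(u_i).$$
By (2), the last expression equals $\nu u_i\ge\nu x$. ∎

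Define the price function $\psi(y)=y+\pi(y)$. The *greedy partition* processes the items in nonincreasing order and adds each to a part of least load.

**Lemma 5.** *If a multiset $X$ of numbers in $[0,1]$ satisfies $\sum_{y\in X}\psi(y)\le m$, then its greedy partition has cost at most $1$.*

*Proof.* Suppose not, and let $x$ be the first item that creates a load above $1$. Just before $x$ is placed, every part $P$ has load above $1-x\ge0$ and contains only items of size at least $x>0$.

Scale $P$ and $x$ down by a common factor, obtaining $P'$ and $x'$ with total exactly $1$. By Lemma 4,
$$\sum_{y\in P'}\psi(y)+\frac{\psi(x')}m=1-\nu x'+\Pi\ge1.$$
Since $\psi$ is strictly increasing, $\sum_{y\in P}\psi(y)+\psi(x)/m>1$. Summing over the $m$ parts contradicts the hypothesis. ∎

### 4.3 The Algorithm

To test a target $T$, give edge $e$ the price $\psi(w(e)/T)$ if $w(e)\le T$, and the price $m+1$ otherwise. Make one call and partition the answer greedily. The test *succeeds* if the cost is at most $T$. The prices are rational, and they can be computed in polynomial time because the $k_i$ grow doubly exponentially.

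Suppose that $T\ge\rho_m OPT$. After division by $T$, each part of an optimal solution has weight at most $A_1$. By Lemma 3, its price is at most $A_1+D_1=1$. The answer therefore has price at most $m$, and the test succeeds by Lemma 5.

Consider the targets $T_j=(1+\epsilon)^jW/m$, from $j=0$ until $T_j\ge2W$. The last test succeeds, since $\rho_m<2$. Binary search finds a successful $T_j$ such that $j=0$ or $T_{j-1}$ fails. In both cases, $T_j\le(1+\epsilon)\rho_mOPT$. Together with Section 4.1, this proves the following theorem.

**Theorem 2.** *Fix $m\ge2$. For every fixed $\alpha<\rho_m$, every randomized oracle algorithm with ratio $\alpha$ needs $\Omega(n)$ calls. For every rational $0<\epsilon\le1/2$, a deterministic polynomial-time oracle algorithm achieves ratio $(1+\epsilon)\rho_m$ with $O(\log(1/\epsilon))$ calls.*

### 4.4 The Integrality Gap

Now let all perfect matchings be admissible. The *configuration LP* for a target $T$ has a variable $z_C\ge0$ for every edge set $C$ with $w(C)\le T$. It requires that $\sum_Cz_C=m$ and that $x_e=\sum_{C\ni e}z_C$ is a fractional perfect matching. Its integrality gap is the supremum of $OPT/T$ over all instances and all feasible $T>0$.

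Suppose that $T$ is feasible, and give each edge the price $\psi(A_1w(e)/T)$. By Lemma 3, $x$ has price at most $m$. The bipartite perfect matching polytope is integral, so the support of $x$ contains a perfect matching of price at most $m$. All its edges have weight at most $T$. Lemma 5 now gives $OPT\le\rho_mT$.

For the converse, take $w_i$ and $n_i$ from Section 4.1. Join a vertex $r\in R$ to a vertex $b\in B$ by $K$ internally disjoint paths. Path $i$ has $2n_i-1$ edges, with weights $w_i,0,w_i,\dots,0,w_i$. All other edges between the two sides have weight $1$.

The only perfect matchings that use path edges alone are $M_1,\dots,M_K$, where $M_i$ takes the positive edges of path $i$ and the zero edges of the other paths. Hence $OPT\ge1$.

Let $x=\sum_i(m/n_i)\mathbf 1_{M_i}$. Form a random set $C$ by taking one uniformly random positive edge from each path, and each zero edge $e$ with probability $x_e/m$. Then $w(C)=\sum_iw_i$, and $\Pr[e\in C]=x_e/m$ for every edge $e$. So $m$ times this distribution is feasible for $T=\sum_iw_i$, which tends to $1/\rho_m$.

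**Theorem 3.** *For every $m\ge2$, the configuration LP on complete bipartite graphs has integrality gap exactly $\rho_m$.*

## 5 NP-hardness for Many Small Groups

In this section all perfect matchings are admissible, and $R\uplus B$ is partitioned into groups of size at most $s$. Each matched edge is paid by the group of one of its endpoints. The cost is the largest total paid by a group.

**The upper bound.** Compute a perfect matching whose heaviest edge is as light as possible. All its edges weigh at most $OPT$. Contracting the groups turns it into a multigraph of maximum degree at most $s$, where loops count twice. Pair the odd-degree vertices by auxiliary edges and orient each component along an Euler tour. If every group pays for its outgoing original edges, it pays at most $\lceil s/2\rceil\,OPT$.

**The source of hardness.** We use Feige's multi-prover system [6, Lemma 2.3.1], with a sufficiently large constant number of repetitions. For every fixed $s\ge2$, it provides variables over a constant alphabet, one for each prover and question, and polynomially many tests. A test reads $s$ distinct variables and specifies which pairs of their values are consistent. It is NP-hard to distinguish the following two cases:

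- some assignment makes all pairs consistent in every test;
- every assignment has a test in which no pair is consistent.

A *literal* is a statement "variable $v$ has value $a$". For every test and every $s$-tuple of pairwise inconsistent values, call the corresponding set of $s$ literals a *conflict*. In the first case, some assignment makes at most one literal true in every conflict. In the second case, every assignment makes all literals of some conflict true.

**The construction.** For each variable, draw a ladder in the integer grid. It has vertical sides at abscissas $0$ and $X$, and one horizontal rung for each value of the variable. Consecutive rungs are at distance $s$, and different ladders are at distance at least $s$.

At every grid point of a ladder, place a *site*, which consists of one point of $R$ and one point of $B$. Add an extra point of $R$, the *source*, at the lower left corner. Add an extra point of $B$, the *sink*, at the lower right corner. The weights are Euclidean distances.

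Let $\Lambda=2s^2+1$. For each conflict and each literal in it, reserve a *window* of consecutive sites on the rung of that literal, numbered $0,\dots,\Lambda$ from left to right. Choose $X$ polynomially large so that the windows are disjoint and lie between abscissas $2s$ and $X-2s$.

Each conflict has $2\Lambda$ groups of size $s$. For $j=1,\dots,\Lambda$, one group contains the $R$-points at position $j-1$ of its $s$ windows, and another contains the $B$-points at position $j$. All remaining points form singleton groups.

**Completeness.** In each ladder, follow the grid path from the source to the sink through the rung of the true literal. Match the source to the $B$-point of the first site. Match the $R$-point of each site to the $B$-point of the next, and the last $R$-point to the sink. Match every other site internally.

Let the endpoint in $R$ pay for each edge. Every edge has length at most $1$, and each conflict has at most one traversed window. So the cost is at most $1$.

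**Soundness.** Consider a solution of cost less than $s$. All its edges are shorter than $s$, so none joins two ladders. Start at a source and follow its matching edge. On reaching the $B$-point of a site, continue from the $R$-point of that site. This gives a path that ends at the sink of the same ladder.

Take the last point of this path with abscissa below $s$, and the first later point with abscissa above $X-s$. All points strictly between them lie on a single rung, since no step can join two rungs. They run from an abscissa below $2s$ to an abscissa above $X-2s$. Assign to the variable the value of this rung.

In the second case of the proof system, some conflict has all $s$ literals true, so all its windows are crossed. Steps are shorter than $s$. Hence, in each of these windows, the path edges with both endpoints at positions $1,\dots,\Lambda-1$ have total length at least $\Lambda-2s$. These edges have integer lengths and must be paid by the $2\Lambda$ groups of the conflict. Some group pays for them an integer amount of at least
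$$\frac{s(\Lambda-2s)}{2\Lambda}=\frac s2-\frac{s^2}{\Lambda}>\frac{s-1}2.$$
Thus every solution has cost at least $\lceil s/2\rceil$.

**Theorem 4.** *With groups of size at most $s$, where each edge is paid by the group of an endpoint, there is a polynomial-time $\lceil s/2\rceil$-approximation. For every fixed $s\ge3$, it is NP-hard to distinguish $OPT\le1$ from $OPT\ge\lceil s/2\rceil$. This holds even if the vertices are (possibly coinciding) integer points in the Euclidean plane and every group lies within one side of the bipartition.*

## 6 Conclusions

We have determined the leading term of the exponent of oracle approximation schemes for Socially Fair Matching, the exact ratio attainable with few calls, and the approximation threshold for groups of bounded size.

Several questions remain. Theorem 2 gives the best ratio for $o(n)$ calls, and we do not know whether the best ratio for $o(n^t)$ calls has a similar closed form when $t\ge2$. The two exponents in Theorem 1 differ by $O(\sqrt{1/\epsilon})$ for fixed $m$. Finally, our hardness construction uses two dimensions, and it would be interesting to know whether points on a line admit a ratio independent of the group size.
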